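# Complete Integrability of Morse Gradient Flows on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a Morse function on a closed connected Riemannian manifold of dimension $n$. We show that the gradient flows which commute with the gradient flow of $f$ necessarily commute with each other, and form a space of dimension at most $n$. When this bound is attained, the manifold is tiled by dually flat simple polytopes, and on each tile the flow solves a linear programming problem along geodesics. These completely integrable systems are classified by finite polytopal data. They exist only if the rational Pontryagin classes vanish, and those with a single local minimum live exactly on the small covers of simple polytopes.

Keywords: information geometry, gradient flow, complete integrability, convex polytope

## 1 Introduction

Many gradient flows that solve optimization problems can be integrated exactly. Examples include double bracket and Toda flows (Brockett [1], Bloch *et al.* [2]), flows for linear programming (Bayer and Lagarias [3], Faybusovich [4]), and flows on statistical models (Nakamura [5]). Fujiwara and Amari [6] explained several such examples by information geometry. On a dually flat manifold these flows follow geodesics, and they take a completely integrable Hamiltonian form in suitable coordinates (see also Alvarez *et al.* [7]).

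This raises the converse question: does integrability of a gradient flow force a dually flat structure? A Hamiltonian form in partially defined coordinates cannot be the right hypothesis, because every vector field is a translation near a point where it does not vanish. Dynnikov and Veselov [8], in their study of integrable Morse functions, expressly leave the meaning of integrability for gradient flows aside. We take Liouville's definition as the model, with the metric in place of the symplectic form. A *symmetry* of a function $f$ is a function whose gradient flow commutes with that of $f$. We call the flow *completely integrable* if $f$ has $n=\dim M$ symmetries that are linearly independent modulo constants. We assume neither that they commute with each other nor that their gradients are independent anywhere.

In this paper we determine the structure of the symmetries when $f$ is a Morse function on a closed connected Riemannian manifold. In contrast with Hamiltonian mechanics, involution is automatic: all symmetries commute with each other, and at most $n$ of them are linearly independent (Theorem 2). The key is a single chart at each critical point in which all symmetries are quadratic (Theorem 1). Their joint orbits are dually flat polytopes (Theorem 3). A completely integrable flow is glued from linear programming flows of the Fujiwara–Amari type, whose potentials behave like the entropy at each facet (Theorem 4). We classify all such systems (Theorem 5), identify those with one local minimum (Theorem 7), and find a topological obstruction to their existence (Theorem 8).

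These statements are Riemannian counterparts of the theorems of Liouville–Arnold, Atiyah–Guillemin–Sternberg [9][10], and Delzant [11]. The closest earlier results assume commutativity from the start. That $n$ commuting independent gradients make a metric locally Hessian is known (Ruuska [12], Duistermaat [13]; see also Li *et al.* [14]). Given Theorem 2, our Theorem 3 follows the known arguments for abelian convexity (Atiyah [9], Biliotti and Ghigi [15]). Zung and Minh [16] studied the tilings defined by $\mathbf R^n$-actions that are assumed to be nondegenerate, without a metric. Our classifying data resemble the origami templates of Cannas da Silva *et al.* [17]. To our knowledge, Theorems 1 and 2 and the resulting classification are new.

## 2 Dualistic Geometry and Commuting Gradients

All objects are $C^\infty$, and "closed" means compact without boundary. A dually flat manifold [18] has dual affine coordinates $\theta,\eta$ and convex potentials $\psi(\theta),\phi(\eta)$ such that

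$$\eta_i=\frac{\partial\psi}{\partial\theta^i},\qquad \theta^i=\frac{\partial\phi}{\partial\eta_i},\qquad g=\operatorname{Hess}_\theta\psi=\operatorname{Hess}_\eta\phi .$$

Since $g(\partial/\partial\theta^i,\cdot)=d\eta_i$, we have

$$\operatorname{grad}\eta_i=\partial/\partial\theta^i , \tag{2.1}$$

so these gradients commute. The descent flow of a linear function $c\cdot\eta$ is

$$\dot\eta=-(\operatorname{Hess}\phi)^{-1}c,\qquad\text{that is,}\qquad \dot\theta=-c. \tag{2.2}$$

It is a geodesic motion for the flat connection with affine coordinates $\theta$. When $\eta$ ranges over a polytope, (2.2) is the linear programming flow of [6], with $\phi$ in place of the logarithmic barrier.

Now let $(M,g)$ be any Riemannian manifold, with inner product $\langle\ ,\ \rangle$, Levi-Civita connection $\nabla$ and curvature $R(v,w)=[\nabla_v,\nabla_w]-\nabla_{[v,w]}$. For a function $h$ put $X_h=\operatorname{grad}h$ and $A_h=\nabla X_h$. The operator $A_h$ is symmetric. We say that $h$ *commutes* with $f$, or is a *symmetry* of $f$, if $[X_f,X_h]=0$.

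**Lemma 1** *If $h$ commutes with $f$, then*

$$A_hX_f=A_fX_h,\qquad A_hA_f-A_fA_h=R(X_f,X_h). \tag{2.3}$$

**Proof** The first identity restates $[X_f,X_h]=0$. Differentiating it in a direction $v$ gives

$$[A_h,A_f]v=(\nabla_vA_f)X_h-(\nabla_vA_h)X_f .$$

Take the inner product with $w$ and antisymmetrize in $v,w$. The commutator is skew, $\nabla_vA_f$ is symmetric, and $(\nabla_vA_f)w-(\nabla_wA_f)v=R(v,w)X_f$; the same holds for $h$. Hence

$$2\langle[A_h,A_f]v,w\rangle=\langle R(v,w)X_f,X_h\rangle-\langle R(v,w)X_h,X_f\rangle=2\langle R(X_f,X_h)v,w\rangle .\qquad\square$$

## 3 Symmetries of a Gradient Flow

We begin with a local result, which needs no compactness.

**Theorem 1** *Let $p$ be a nondegenerate critical point of $f$. There is a chart $x$ around $p$ with values in $T_pM$, with $x(p)=0$ and $dx_p=\mathrm{id}$, in which every symmetry $h$ of $f$ has the form*

$$h=h(p)+\tfrac12\langle H_hx,x\rangle,\qquad H_h=A_h(p). \tag{3.1}$$

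*Moreover $H_hH_f=H_fH_h$.*

**Proof** Evaluating (2.3) at $p$ gives $X_h(p)=0$ and $H_hH_f=H_fH_h$.

Near $p$ consider the Newton vector field $N=A_f^{-1}X_f$. By (2.3),

$$A_fA_hN=A_hX_f-R(X_f,X_h)N=A_fX_h-R(X_f,X_h)N,$$

and therefore

$$\nabla_NX_h=X_h-A_f^{-1}R(X_f,X_h)N. \tag{3.2}$$

This is a linear equation for $X_h$ whose coefficients do not depend on $h$.

The linear part of $N$ at $p$ is the identity, whatever the index of $p$. A vector field with this linear part is smoothly linearizable (Sternberg [19]). So there is a chart $v$ onto a ball in $T_pM$, with differential the identity at $p$, in which $N=\sum v^i\partial_i$. Fix an orthonormal basis of $T_pM$, and let $y(v)$ be the column of partial derivatives of $h$. Then (3.2) becomes

$$\sum v^i\partial_iy=y+C(v)y,$$

where the smooth matrix $C$ is independent of $h$ and $C(0)=0$.

The function $z(t)=y(tv)/t$ is smooth on $[0,1]$ and satisfies

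$$\dot z=t^{-1}C(tv)\,z,\qquad z(0)=H_hv .$$

The coefficient $t^{-1}C(tv)$ is smooth in $(t,v)$, including at $t=0$. Let $\Psi(v)$ be the fundamental matrix of this equation at $t=1$. It is smooth, invertible and independent of $h$, with $\Psi(0)=I$, and

$$y(v)=\Psi(v)H_hv. \tag{3.3}$$

We remove $\Psi$ by the homotopy method of Moser and Palais [20]. Assume $h(p)=0$. For $0\le s\le1$ put $h_s(v)=h(sv)/s^2$, so that $h_0=\frac12\langle H_hv,v\rangle$. By (3.3),

$$dh_s(Z)=\langle H_hv,\Psi(sv)^TZ\rangle,\qquad h_s(v)=\langle H_hv,w_s(v)\rangle,\qquad w_s(v)=\int_0^1t\,\Psi(stv)^Tv\,dt .$$

The vector field $Z_s=-(\Psi(sv)^T)^{-1}\partial_sw_s$ thus satisfies $\partial_sh_s+dh_s(Z_s)=0$ for all $h$ at once. It is smooth and $O(|v|^2)$. Its flow $\Gamma_s$ is therefore defined near $0$ for $0\le s\le1$, and fixes $0$ with differential the identity. Since $h_s\circ\Gamma_s$ is independent of $s$, the chart $x=\Gamma_1^{-1}\circ v$ gives (3.1). □

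From now on $M$ is closed and connected, $\dim M=n\ge1$, and $f$ is a Morse function. Let $\mathcal Z(f)$ be the vector space of symmetries of $f$ modulo constants. When values are needed, we use the representatives of mean zero. Recall that a function is *Morse–Bott* if each component of its critical set is a submanifold whose tangent spaces are the kernels of the Hessian.

**Theorem 2** *Let $f$ be a Morse function on a closed connected Riemannian manifold.*

*(a) Every member of $\mathcal Z(f)$ is Morse–Bott, and is determined by its Hessian at any one critical point of $f$.*

*(b) $\dim\mathcal Z(f)\le n$.*

*(c) Any two members of $\mathcal Z(f)$ commute.*

*(d) The Morse functions in $\mathcal Z(f)$ form the complement of finitely many hyperplanes. Each of them has the same critical points and the same symmetries as $f$.*

**Proof** Let $\Phi_t$ be the flow of $-X_f$. It preserves $X_h$ for every $h\in\mathcal Z(f)$, and each trajectory tends to a critical point of $f$.

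(a) The Morse–Bott property concerns only the zero set of $X_h$ and the linearization of $X_h$ there, so it is transported by $\Phi_t$. It holds in the charts of Theorem 1, and every trajectory enters one of them. Hence it holds everywhere. If $H_h=0$ at some critical point, then the critical set of $h$ has a component of dimension $n$. This component is open and closed, so $h$ is constant. In particular $\mathcal Z(f)$ is finite dimensional.

(b) Fix a critical point $p$ of $f$ and put $S_h=H_f^{-1}H_h$. This matrix is symmetric, because $H_h$ commutes with $H_f$.

Let $\mu$ be an eigenvalue of $S_h$. The Hessian of $h-\mu f$ is degenerate at $p$, so by (a) the critical component $\Sigma$ of $h-\mu f$ through $p$ has positive dimension. It is compact and invariant under $\Phi_t$. Hence it contains a nonconstant trajectory together with its two limits $q,q'$, which are critical points of $f$ with $f(q)\ne f(q')$. Since $h-\mu f$ is constant on $\Sigma$,

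$$\mu=\frac{h(q)-h(q')}{f(q)-f(q')}. \tag{3.4}$$

So every eigenvalue of $S_h$ is the value at $h$ of one of finitely many fixed linear forms. By Lemma 2 below, the matrices $S_h$ commute, and therefore so do the matrices $H_h=H_fS_h$. In a suitable orthonormal basis,

$$H_h=\operatorname{diag}(\alpha_1(h),\dots,\alpha_n(h)) \tag{3.5}$$

with linear forms $\alpha_i$, which we call the *weights* at $p$. Together with (a), this proves (b).

(c) Let $h,k\in\mathcal Z(f)$ and $Y=[X_h,X_k]$. The Jacobi identity gives $[X_f,Y]=0$. Since $X_ab=X_ba$ for all functions $a,b$,

$$Yf=X_hX_fk-X_kX_fh=X_f(X_hk-X_kh)=0 .$$

Let $p$ be a local minimum of $f$, with $H_f=\operatorname{diag}(a_1,\dots,a_n)$ and all $a_i>0$. By (3.5), both $Y$ and its linear part vanish at $p$. Suppose that the Taylor series of $Y$ at $p$ is not zero, and let $(Y^1,\dots,Y^n)$ be its lowest homogeneous part, of degree at least two.

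The lowest part of $[X_f,Y]=0$ says that every monomial $x^m$ in $Y^i$ satisfies $\sum_jm_ja_j=a_i$. Thus $Y^i$ involves only variables $x_j$ with $a_j<a_i$. The lowest part of $Yf=0$ is

$$\sum_ja_jx_jY^j=0 .$$

Among the indices with $Y^i\ne0$, choose one with $a_i$ largest. Then $x_i$ occurs in no $Y^j$, and differentiating the last equation in $x_i$ gives $a_iY^i=0$. This is a contradiction, so $Y$ vanishes to infinite order at $p$.

We conclude by the usual contraction argument (cf. Kopell [21]). If $\Phi_t(y)\to p$, the convergence is exponential, so $Y(\Phi_t(y))$ decays faster than every exponential. But

$$Y(y)=(d\Phi_t)^{-1}Y(\Phi_t(y)),$$

and $\|(d\Phi_t)^{-1}\|$ grows at most exponentially. Hence $Y(y)=0$. The basins of the local minima have dense union, so $Y=0$ on $M$.

(d) Every critical point of $f$ is critical for $h$. Every critical component of $h$ is compact and invariant under $\Phi_t$, and so contains a critical point of $f$. By (a), $h$ is therefore Morse exactly when no weight at any critical point of $f$ vanishes on $h$, and then the two critical sets coincide. In this case (c) gives $\mathcal Z(f)\subset\mathcal Z(h)$, and the opposite inclusion follows by exchanging $f$ and $h$. □

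The following lemma is a form of a theorem of Motzkin and Taussky [22].

**Lemma 2** *Let $h\mapsto S_h$ be a linear map from a finite dimensional real vector space to symmetric $n\times n$ matrices. Suppose that there is a finite set $\Lambda$ of linear forms such that each eigenvalue of each $S_h$ equals $\lambda(h)$ for some $\lambda\in\Lambda$. Then the matrices $S_h$ commute.*

**Proof** Choose $h$ on which the distinct members of $\Lambda$ take distinct values. Let $\lambda_1(h),\dots,\lambda_n(h)$ be the eigenvalues of $S_h$, with multiplicity. Fix $k$. By continuity, the eigenvalues of $S_h+tS_k$ are $\lambda_i(h)+t\lambda_i(k)$ for small $t$. Hence, for every polynomial $\pi$,

$$\operatorname{tr}\pi(S_h+tS_k)=\sum_i\pi(\lambda_i(h)+t\lambda_i(k)).$$

Taking $\pi(s)=s^2$ gives $\operatorname{tr}S_k^2=\sum\lambda_i(k)^2$. Next choose $\pi$ with $\pi'(\lambda(h))=\lambda(k)$ for all $\lambda\in\Lambda$, and put $T=\pi'(S_h)$. Differentiation at $t=0$ gives

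$$\operatorname{tr}(TS_k)=\sum\lambda_i(k)^2=\operatorname{tr}T^2 .$$

Thus $\operatorname{tr}(S_k-T)^2=0$. So every $S_k$ is a polynomial in $S_h$. □

By Theorem 2, commutation is an equivalence relation on the Morse functions of a closed connected Riemannian manifold, and complete integrability means $\dim\mathcal Z(f)=n$.

Neither compactness nor the Morse condition can be dropped. On Euclidean space, every quadratic form commutes with $|x|^2$. On a Riemannian product, every function of one factor commutes with every function of the other.

## 4 Dualistic Structure of the Orbits

Let $V$ be a subspace of $\mathcal Z(f)$ containing $f$. By Theorem 2, the additive group $V$ acts on $M$: we let $\theta\cdot y$ be the image of $y$ under the time one flow of $X_\theta$. Define the *moment map*

$$F:M\to V^*,\qquad F(y)(h)=h(y).$$

Each $h\in V$ is regarded both as a function on $M$ and as a linear function on $V^*$. For an orbit $O$, let $P_O$ be the convex hull of the values of $F$ at the critical points of $f$ in $\overline O$.

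**Theorem 3** *Let $f$ be a Morse function on a closed connected Riemannian manifold, and let $V$ be as above.*

*(a) Every orbit $O$ is a submanifold, dually flat for the induced metric. The map $F$ is a diffeomorphism of $O$ onto the relative interior of the polytope $P_O$, and gives the coordinates $\eta$. The descent flow of any $h\in V$ has the form (2.2) on $O$, and along it $h$ tends to $\min_{P_O}h$.*

*(b) $F(M)$ is a finite union of convex polytopes. If every local minimum of every Morse function in $V$ is global, then $F(M)$ is a convex polytope, and $P_O=F(M)$ for the orbits of an open dense set of points.*

**Proof** (a) Let $y\in O$. The space $V_y=\{h\in V: X_h(y)=0\}$ is the same at all points of $O$. Choose a complement $V'$, and put $\eta(\theta)=F(\theta\cdot y)$. The derivative of $\eta(k)$ in the direction $h$ is $\langle X_h,X_k\rangle$, which is symmetric in $h,k$. Hence $\eta=d\psi$ for a convex function $\psi$ on $V$. On $V'$, its Hessian is positive definite and equals the pulled back metric.

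It follows that $\eta$ maps $V'$ diffeomorphically onto an open subset of the affine space $E=F(y)+V_y^\perp$. So $\theta\mapsto\theta\cdot y$ embeds $V'$ onto $O$, the orbit is dually flat, and the descent flows have the form (2.2).

By convexity of $\psi$,

$$\big(\eta(\theta_0+th)-\eta(\theta)\big)(\theta_0+th-\theta)\ge0 .$$

Divide by $t$ and let $t\to\infty$. Since $\eta$ is bounded and $\theta$ is arbitrary,

$$\lim_{t\to\infty}h\big((\theta_0+th)\cdot y\big)=\sup_Oh. \tag{4.1}$$

If $h$ is Morse, this trajectory tends to a critical point of $f$ in $\overline O$, so $\sup_Oh=\max_{P_O}h$. By density this equality holds for all $h\in V$. Thus $F(O)\subset P_O\subset E$. As $F(O)$ is open in $E$, it lies in the relative interior of $P_O$.

Conversely, let $\eta'$ be in that relative interior. By (4.1), the convex function $\psi(\theta)-\eta'(\theta)$ has positive limiting slope along every ray in $V'$. It therefore attains a minimum on $V'$, and there $\eta(\theta)=\eta'$. The last assertion of (a) is (4.1) for $-h$.

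(b) We have $F(\overline O)=P_O$, and only finitely many polytopes $P_O$ are possible. Let $P$ be the convex hull of $F(M)$. For each vertex $w$ of $P$, choose a Morse function $h_w\in V$ that is minimized on $P$ only at $w$. Under the hypothesis, $F=w$ at every local minimum of $h_w$. The union of the basins of these minima is open and dense. For a point in the intersection of these finitely many sets, $P_O$ contains every vertex of $P$, so $P_O=P$. □

## 5 Completely Integrable Gradient Flows

In this section, a *completely integrable system* is a closed connected Riemannian $n$-manifold with a Morse function $f$ such that $\dim\mathcal Z(f)=n$. We take $V=\mathcal Z(f)$, and call the open orbits *chambers*. An $n$-polytope is *simple* if exactly $n$ facets meet at each vertex.

### 5.1 Structure

**Theorem 4** *A completely integrable system has the following properties.*

*(a) Every point is the center of a chart $u$, with a cube as range, such that in suitable affine coordinates $\ell$ on $V^*$,*

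$$\ell\circ F=(u_1^2,\dots,u_r^2,u_{r+1},\dots,u_n). \tag{5.1}$$

*The critical points of $f$ are the points with $r=n$.*

*(b) There are finitely many chambers, and their closures cover $M$. The map $F$ is a homeomorphism of the closure of each chamber $C$ onto $P_C$, and $P_C$ is simple. The $2^r$ orthants in (5.1) belong to distinct chambers.*

*(c) Let $\phi$ be the dual potential on the interior of $P_C$, and let $\ell\ge0$ define a facet. There is a constant $\kappa>0$ such that $\ell\operatorname{Hess}\phi\to\kappa\,d\ell^2$ at every relative interior point of the facet. Thus $\operatorname{Hess}\phi$ has the same leading singularity as $\operatorname{Hess}(\kappa\,\ell\log\ell)$.*

**Proof** (a) At a critical point $p$, the map (3.5) is an isomorphism of $V$ onto the diagonal matrices. By Theorem 1, there is a basis $h_1,\dots,h_n$ of $V$ with $h_i-h_i(p)=x_i^2$ near $p$.

Given $y\in M$, choose $p$ and $t$ such that $\Phi_t(y)$ lies in this chart. Renumber so that exactly $x_1,\dots,x_r$ vanish there. Transporting the vector fields back by $\Phi_t$, we see that $V_y$ is spanned by $h_1,\dots,h_r$, and that near $y$ their critical sets are $r$ hypersurfaces in general position. These functions are Morse–Bott, so $h_i-h_i(y)=\pm u_i^2$ with smooth functions $u_i$ having independent differentials.

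The orbit of $y$ has dimension $n-r$, so near $y$ it is $\{u_1=\dots=u_r=0\}$. By Theorem 3, the functions $u_j=h_j-h_j(y)$, $j>r$, are coordinates on it. Hence $u$ is a chart, and (5.1) holds. Finally, $r=n$ means that every $X_h$ vanishes at $y$, which happens exactly at the critical points of $f$.

(b) The chambers are the components of the set where $dF$ is invertible. By (a) and compactness, they are finite in number and have dense union.

Let $y\in\overline C$, and take the chart (5.1) at $y$. Each open orthant lies in one chamber, and all orthants have the same image. Since $F$ is injective on $C$, this chamber contains exactly one of them.

The map $F|_C$ is a homeomorphism onto the interior of $P_C$, so $F$ sends $\overline C\setminus C$ into $\partial P_C$. For $i\le r$, a relatively open piece of the hyperplane $\ell_i=0$ therefore lies in $\partial P_C$. By convexity, $\ell_i\ge0$ on $P_C$. Hence $P_C$ coincides near $F(y)$ with $\{\ell_1\geq 0,\dots,\ell_r\ge0\}$.

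So $P_C$ is simple, and $F:\overline C\to P_C$ is a local homeomorphism. By compactness it is a covering. It has one sheet over the interior, so it is a homeomorphism.

(c) Use (5.1) with $r=1$ and $\ell\circ F=u_1^2$. Since $du_1=\pm d\ell/(2\sqrt\ell)$, the limit of $\ell\operatorname{Hess}\phi=\ell g$ is $\frac14g_{11}\,d\ell^2$. On the facet, the fields $\operatorname{grad}u_j$ with $j>1$ are tangent to the orbit $u_1=0$. Thus $g^{1j}=0$ and $g_{11}=1/g^{11}$ there.

The number $2g^{11}$ is the nonzero eigenvalue of the linearization of $\operatorname{grad}(\ell\circ F)$. The action of $V$ preserves this field, so the eigenvalue is locally constant on the relative interior of the facet. As this set is connected, the eigenvalue is constant. □

### 5.2 Classification

A *folded complex* in $\mathbf R^n$ is a nonempty finite family $(P_c)_{c\in\mathcal C}$ of simple convex $n$-polytopes, together with an index $s_\Pi c\in\mathcal C$ for each $c$ and each facet hyperplane $\Pi$ of $P_c$, subject to three conditions.

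1. The polytopes $P_c$ and $P_{s_\Pi c}$ coincide in a neighborhood of the facet $P_c\cap\Pi$.
2. If $\Pi_1,\dots,\Pi_r$ are the facet hyperplanes through a point of $P_c$, then $s_{\Pi_1},\dots,s_{\Pi_r}$ define a free action of $(\mathbf Z/2)^r$ on the indices obtained from $c$ by applying them.
3. Any two indices are joined by a sequence of operations $s_\Pi$.

Condition 1 ensures that the compositions in condition 2 are defined. Two folded complexes are *isomorphic* if they differ by an invertible affine map and a relabeling. Two completely integrable systems are *equivalent* if a diffeomorphism carries one space of symmetries onto the other.

**Theorem 5** *The polytopes of the chambers of a completely integrable system form a folded complex. This gives a bijection between equivalence classes of completely integrable systems and isomorphism classes of folded complexes.*

*For a given pair $(M,F)$, the metrics for which the components of $F$ commute are exactly the smooth Riemannian metrics that are Hessian in the coordinates $F$ on every chamber. They form a convex cone.*

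**Proof** Given a system and a chamber $c$, let $s_\Pi c$ be the chamber on the other side of the facet that lies over $\Pi$. This is well defined, because the relative interior of the facet is connected. In any chart (5.1), the operation changes the sign of one coordinate $u_i$. Conditions 1 and 2 thus follow from Theorem 4 and its proof, and condition 3 follows from connectedness of $M$. An equivalence intertwines the moment maps up to an affine map, so it induces an isomorphism of folded complexes.

Conversely, let a folded complex be given. In the disjoint union of the $P_c$, identify $(c,z)$ with $(s_\Pi c,z)$ for $z\in P_c\cap\Pi$. Call the quotient $M$, and put $F(c,z)=z$. Let $\ell_\Pi$ be the signed Euclidean distance to $\Pi$, nonnegative on $P_c$.

By conditions 1 and 2, a point lying on $r$ facets has a neighborhood made of $2^r$ copies of one corner. Put $u_i=\pm\sqrt{\ell_{\Pi_i}}$ for $i\le r$, with the signs given by the action of $(\mathbf Z/2)^r$, and add $n-r$ complementary affine coordinates. These charts are smoothly compatible: a transition involves only sign changes, squares, affine maps and square roots of positive functions. So $M$ is a closed connected smooth manifold.

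If the complex comes from a system, Theorem 4(b) identifies this quotient with the original manifold, and by (5.1) the identification is a diffeomorphism. Hence the complex determines the system up to equivalence.

To construct a metric, we use a cutoff version of Guillemin's potential [23]. Choose $\delta>0$ so small that, for every $c$ and $z\in P_c$, the facets with $\ell_\Pi(z)\le\delta$ have a common point. Let $\beta\ge0$ be smooth, equal to $1$ near $0$ and to $0$ on $[\delta/2,\infty)$. On the interior of $P_c$, with Euclidean coordinates $\eta$, put

$$g=\sum_id\eta_i^2+\sum_\Pi\beta(\ell_\Pi)\frac{d\ell_\Pi^2}{4\ell_\Pi}, \tag{5.2}$$

where $\Pi$ runs over the facet hyperplanes of $P_c$. Every term is a Hessian.

Near a point of the facet $P_c\cap\Pi$, only facets meeting this facet contribute to (5.2). By condition 1, $P_c$ and $P_{s_\Pi c}$ therefore have the same formula there. So a single formula holds on all orthants of a small chart. Its apparently singular terms equal $du_1^2,\dots,du_r^2$. Thus $g$ extends to a smooth positive definite metric on $M$.

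By (2.1), the components of $F$ commute on the interiors of the polytopes, and hence everywhere. Let $f$ be the composition of $F$ with a linear function that is nonconstant on every edge of every $P_c$. By (5.1), $f$ is a Morse function. Theorem 2(b) shows that the components of $F$ span $\mathcal Z(f)$. We have obtained a completely integrable system with the given folded complex.

The description of the admissible metrics follows from Theorem 3 in one direction and from (2.1) in the other. Being Hessian in fixed coordinates is a linear condition, so these metrics form a convex cone. □

### 5.3 Critical Points and Topology

Let $P$ be a simple $n$-polytope, and take a linear function that is nonconstant on every edge. The number $\nu_j(P)$ of vertices with exactly $j$ descending edges does not depend on the function. These numbers form the *h-vector* of $P$ [24]. They satisfy $\nu_0=1$ and $\nu_j=\nu_{n-j}$, and by a theorem of Stanley [25], $\nu_{j-1}\le\nu_j$ for $1\le j\le n/2$.

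**Corollary 6** *In a completely integrable system, the number $m_j$ of critical points of index $j$ is the same for all Morse functions in $\mathcal Z(f)$, namely*

$$m_j=2^{-n}\sum_{c\in\mathcal C}\nu_j(P_c). \tag{5.3}$$

*Hence $m_j=m_{n-j}$, $\ m_0\le m_1\le\dots\le m_{\lfloor n/2\rfloor}$, and there are $2^nm_0$ chambers.*

**Proof** The critical points are the vertices of the tiling, and each belongs to $2^n$ closed chambers. In the chart (5.1) at a vertex, the function is $\sum a_iu_i^2$ plus a constant. Its index is therefore the number of descending edges in each of these chambers. □

For optimization, the main case is that of a single local minimum. Suppose that each facet of a simple $n$-polytope $P$ is labeled by an element of $G=(\mathbf Z/2)^n$, so that the labels at each vertex form a basis. Take one copy of $P$ for each element of $G$, and let $s_\Pi$ be addition of the label of $\Pi$. This is a folded complex. The resulting manifold is called a *small cover* of $P$ (Davis and Januszkiewicz [26]). We give it the smooth structure constructed above.

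**Theorem 7** *In a completely integrable system, $f$ has exactly one local minimum if and only if the folded complex is that of a small cover. Thus the closed connected manifolds carrying a completely integrable Morse gradient flow with one local minimum are exactly the small covers. In this case, every Morse function in $\mathcal Z(f)$ has $\dim H_j(M;\mathbf Z/2)$ critical points of index $j$, the least possible number.*

**Proof** A small cover has $2^n$ chambers, so $m_0=1$ by Corollary 6.

Conversely, let $m_0=1$. Then there are $2^n$ chambers, so every critical point belongs to every closed chamber. All the polytopes $P_c$ therefore equal one polytope $P$, and each $s_\Pi$ is an involution of the whole set $\mathcal C$. The involutions at a vertex $w$ of $P$ generate a group $G_w\cong(\mathbf Z/2)^n$ that acts simply transitively on $\mathcal C$.

Let $w,w'$ be adjacent vertices. Let $K$ be the group generated by the involutions of their $n-1$ common facets, and let $s,s'$ be the remaining generators of $G_w,G_{w'}$. The group $K$ has two orbits. Both $s$ and $s'$ exchange them and commute with $K$. Fix $c$, and choose $k\in K$ with $s'c=ksc$. Then $s'=ks$ on the orbit $Kc$. Since both are involutions, they also agree on the other orbit. Hence $G_w=G_{w'}$.

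The graph of $P$ is connected, so all the groups $G_w$ coincide. The complex is therefore that of a small cover.

Every small cover occurs, by Theorem 5. Its mod 2 Betti numbers are $\nu_j(P)$ [26, Theorem 3.1], and these equal $m_j$ by (5.3). They are minimal by the Morse inequalities. □

With any number of minima, there is still an obstruction that does not depend on the metric.

**Theorem 8** *If $M$ carries a completely integrable system, then there are real line bundles $L_1,\dots,L_m$ such that*

$$TM\oplus\mathbf R^m\cong\mathbf R^n\oplus L_1\oplus\dots\oplus L_m .$$

*In particular, the rational Pontryagin classes of $M$ vanish in positive degree.*

**Proof** Call a critical component of dimension $n-1$ of a member of $V$ a *wall*. By Theorem 2, walls are closed embedded hypersurfaces. In a chart (5.1) they are the sets $u_i=0$, $i\le r$. There are thus finitely many, say $W_1,\dots,W_m$.

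For each wall $W_a$, there is an affine function $\ell_a$ such that $\ell_a\circ F$ is locally the square of a defining function of $W_a$. Choose a small $\delta>0$ and a smooth function $B$ with $B(s)=s$ near $0$, positive for $s>0$, and constant for $s\ge\delta$. Put $\rho_a=B(\ell_a\circ F)$ on a tubular neighborhood of $W_a$, and extend it by the constant $B(\delta)$. Then $\rho_a$ vanishes exactly on $W_a$, and

$$d\rho_a=\beta_a\,d\ell_a\circ dF$$

for a smooth function $\beta_a$ equal to $1$ on $W_a$.

The local smooth square roots of $\rho_a$ are unique up to sign. They define a line bundle $L_a$ with transition functions $\pm1$, and a section $\sigma_a$ with $\sigma_a^2=\rho_a$. Consider the bundle maps

$$TM\longrightarrow V^*\oplus\bigoplus_aL_a\longrightarrow\mathbf R^m,$$

$$v\mapsto\big(dF(v),(d\sigma_a(v))_a\big),\qquad (\xi,(e_a)_a)\mapsto\big(2\sigma_ae_a-\beta_a\,d\ell_a(\xi)\big)_a .$$

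Their composition is zero. The first is injective by (5.1). The second is surjective, because $\sigma_a\ne0$ off $W_a$, while the forms $d\ell_a$ of the walls through a given point are independent. The ranks are $n$, $n+m$ and $m$, so this is a short exact sequence. Splitting it gives the isomorphism.

The complexification of a real line bundle has first Chern class of order at most two. The statement on Pontryagin classes follows. □

For instance, no metric on $\mathbf{CP}^k$ with $k\ge2$, or on a closed oriented manifold of nonzero signature, admits a completely integrable Morse gradient flow.

## 6 Examples

### 6.1 Linear Programming

Let $P=\{\eta:\ell_1(\eta)\ge0,\dots,\ell_m(\eta)\ge0\}$ be a simple $n$-polytope with $m$ facets, and put

$$M=\{(\eta,u): u_j^2=\ell_j(\eta),\ 1\le j\le m\},\qquad g=4\sum_jdu_j^2 .$$

On each of the $2^m$ chambers, $g$ is the Hessian of $\sum\ell_j\log\ell_j$. The descent flow of a generic linear function of $\eta$ is the entropic flow studied by Faybusovich [4]. It is completely integrable, and its $2^{m-n}$ local minima all lie over the optimal vertex. So every simple polytope occurs as a chamber.

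The logarithmic barrier $-\sum\log\ell_j$, which gives affine scaling, has a stronger singularity. By Theorem 4(c), it is never the potential of a chamber.

### 6.2 The Replicator Equation

For the simplex, the manifold of Section 6.1 is the sphere $S^n$, with $p_i=u_i^2$, and $g$ is the Fisher metric. The selection equation with a symmetric matrix $(a_{ij})$ lifts to the gradient flow of

$$f=\tfrac12\sum a_{ij}u_i^2u_j^2 .$$

For additive fitness $a_{ij}=a_i+a_j$ with distinct $a_i$, this flow is completely integrable.

Suppose instead that $f$ is Morse and has a local maximum in the interior of the simplex. The mean fitness is then strictly concave on the simplex, so its local minima are vertices. On the sphere there are $2^{n+1}$ local maxima and at most $2(n+1)$ local minima. For $n\ge2$ these numbers differ. By Corollary 6, the gradient flow of $f$ is not completely integrable for any smooth metric on the sphere.

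### 6.3 Double Bracket Flows

On the Grassmannian of orthogonal projections $L$ of rank $k$ in $\mathbf R^m$, with metric $\operatorname{tr}(dL^2)$, the gradient flow of $\operatorname{tr}(NL)$ is Brockett's equation

$$\dot L=[L,[L,N]].$$

It moves the range of $L$ by $e^{tN}$. The functions with diagonal $N$ therefore commute, and they are Morse when the entries of $N$ are distinct. Theorem 3 shows that each joint orbit is dually flat, and that the equation restricts to a linear programming flow on it. The polytopes $P_O$ are the matroid polytopes of Gelfand *et al.* [27].

## 7 Conclusions

For a Morse function on a closed connected Riemannian manifold, we showed that the gradient symmetries are simultaneously quadratic at the critical points, commute with each other, and span a space of dimension at most $n$. Complete integrability then forces the geometry used by Fujiwara and Amari: dually flat coordinates, geodesic motion, and a linear programming problem on each tile. The completely integrable systems correspond to folded complexes, and those with one local minimum correspond to small covers. We have not determined whether the condition of Theorem 8 is also sufficient for a manifold to carry such a system.
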